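# Beyond Iterated Tikhonov: Learning without Saturation with Self-Concordant Losses via Filtered Newton Steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Beugnot, Mairal and Rudi [1] state that, for generalized self-concordant (GSC) losses, iterated Tikhonov regularization reaches the optimal learning rate under a Hölder source condition of any order $r$. We show that their theorem holds for $r\le 3/2$ and is false for every $r>3/2$. On an explicit logistic regression task, no choice of the penalty and of the number of iterations passes this threshold.

We then prove a stronger theorem for an estimator that applies a spectral filter inside each Newton step. Our bias-variance bound holds for every filter of qualification at least one and needs no source condition. It yields all the rates announced in [1]. It also yields minimax optimal rates under arbitrary source conditions, and the rate $1/n$ for targets spanned by finitely many eigenvectors of the Hessian.

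## 1 Introduction

Let $z_i=(x_i,y_i)$, $i\le n$, be independent samples from a distribution $\rho$, and let $\mathcal H$ be a separable Hilbert space of predictors. For a loss $\ell_z(\theta)=\ell(y,\theta(x))$, set

$$L(\theta)=\mathbb E\,\ell_z(\theta),\qquad \hat L(\theta)=\frac1n\sum_{i=1}^n\ell_{z_i}(\theta),\qquad \mathcal E(\theta)=L(\theta)-L(\theta^\star),$$

where $\theta^\star$ minimizes $L$ over $\mathcal H$. We ask how fast the excess risk $\mathcal E$ of an estimator can decrease when $\theta^\star$ is very regular.

For the square loss, spectral filtering gives the answer [4, 5, 6]. Each regularization scheme has a *qualification*, beyond which extra regularity no longer improves its rate. The qualification is $1$ for Tikhonov regularization, $t$ for $t$ iterations of it, and infinite for gradient descent and spectral cut-off.

For GSC losses, which include the logistic loss, Marteau-Ferey et al. [2] proved that Tikhonov regularization achieves its least squares rates. The main theorem of [1] asserts the same for iterated Tikhonov (IT), implemented as the proximal point method.

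We find that qualification does not transfer in this way. Over GSC losses, IT has qualification two for every $t\ge2$, and gradient descent with a small constant step has qualification at most one. The reason is that the first iterations create a nonlinear error which lacks the regularity of $\theta^\star$, and later iterations do not remove it.

The remedy is to filter the whole estimate again after each linearization of the loss. Our main result shows that this transfers the qualification of any filter to every GSC loss. It strictly extends the rates stated in [1], under weaker assumptions.

## 2 Background and Preliminaries

### 2.1 Definitions: Estimator and Loss Function

The first two assumptions are those of [1, 2] and are in force throughout.

**Assumption 1 (GSC loss).** Each $\ell_z$ is convex and three times differentiable, and there are sets $\phi(z)\subset\mathcal H$ such that

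$$|\nabla^3\ell_z(\theta)[h,k,k]|\le\sup_{u\in\phi(z)}|\langle u,h\rangle|\;\nabla^2\ell_z(\theta)[k,k]\qquad\text{for all }\theta,h,k\in\mathcal H .$$

Almost surely, $\sup_{u\in\phi(z)}\|u\|\le R$, and $|\ell_z(0)|$, $\|\nabla\ell_z(0)\|$, $\operatorname{Tr}\nabla^2\ell_z(0)$ are bounded by a constant.

(This is the definition of [2]. In [1], the inner product is misprinted with $k$ in place of $h$.)

**Assumption 2 (Existence of a minimizer).** $L$ attains its infimum at some $\theta^\star\in\mathcal H$.

Suprema over $z$ are taken on the set of full measure where the bounds of Assumption 1 hold. By [2], $L$ can be differentiated twice under the expectation, and

$$B_1=\sup_z\|\nabla\ell_z(\theta^\star)\|,\qquad B_2=\sup_z\operatorname{Tr}\nabla^2\ell_z(\theta^\star)$$

are finite. We write $H=\nabla^2L(\theta^\star)$, $\hat H(\theta)=\nabla^2\hat L(\theta)$, $A_\lambda=A+\lambda I$ and $\|h\|_\lambda=\|H_\lambda^{1/2}h\|$. We also use the degrees of freedom, the Tikhonov bias and the inverse Dikin radius from [2]:

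$$\mathrm{df}_\lambda=\mathbb E\|H_\lambda^{-1/2}\nabla\ell_z(\theta^\star)\|^2,\qquad b_\lambda=\lambda\|H_\lambda^{-1/2}\theta^\star\|,\qquad \kappa_\lambda=\sup_z\sup_{u\in\phi(z)}\|H_\lambda^{-1/2}u\|\le\frac R{\sqrt\lambda}.$$

**Definition 1 (Filter).** A filter with constant $\Gamma\ge1$ is a Borel function $g_\lambda:[0,\infty)\to\mathbb R$ such that, with $\mathrm{res}_\lambda(\sigma)=1-\sigma g_\lambda(\sigma)$,

$$(\sigma+\lambda)|g_\lambda(\sigma)|\le\Gamma,\qquad(\sigma+\lambda)|\mathrm{res}_\lambda(\sigma)|\le\Gamma\lambda .$$

A family $(g_\lambda)$ with a common $\Gamma$ has qualification $\tau\ge1$ if $|\mathrm{res}_\lambda(\sigma)|\le\omega\,(\lambda/(\sigma+\lambda))^\tau$ for some constant $\omega$.

The IT filter, defined by $\mathrm{res}_\lambda(\sigma)=(\lambda/(\sigma+\lambda))^t$, has $\Gamma=\tau=t$. The cut-off filter $g_\lambda(\sigma)=\sigma^{-1}\mathbf 1_{\sigma>\lambda}$ and the gradient flow filter $g_\lambda(\sigma)=(1-e^{-\sigma/\lambda})/\sigma$ have $\Gamma=2$ and every qualification.

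**Definition 2 (Filtered Newton estimator).** Let $\theta_0$ minimize $\hat L+\frac\lambda2\|\cdot\|^2$, and set

$$\theta_{k+1}=g_\lambda\big(\hat H(\theta_k)\big)\big(\hat H(\theta_k)\theta_k-\nabla\hat L(\theta_k)\big).\tag{1}$$

**Definition 3 (IT estimator [1]).** Let $\hat\theta^0_\lambda=0$, and let $\hat\theta_\lambda^{t}$ minimize $\hat L+\frac\lambda2\|\cdot-\hat\theta_\lambda^{t-1}\|^2$.

For the square loss, (1) returns the usual spectral estimator at every $k\ge1$. With the IT filter, Definitions 2 and 3 are therefore two extensions of the same least squares method.

### 2.2 Source and Capacity Conditions

An *index function* is a continuous nondecreasing map $\varphi:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$.

**Assumption 3 (Source condition).** $\theta^\star=\varphi(H)v$ for an index function $\varphi$ and some $v\in\mathcal H$.

**Assumption 4 (Capacity condition).** $\mathrm{df}_\lambda\le\mathsf S\lambda^{-1/\alpha}$ for some $\alpha\ge1$ and $\mathsf S>0$.

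In [1], $\varphi(\sigma)=\sigma^r$, and a matching lower bound on $\mathrm{df}_\lambda$ is also assumed. Assumption 4 always holds with $\alpha=1$.

### 2.3 Previous Results

**Spectral filters and least squares.** For $\varphi(\sigma)=\sigma^r$, the minimax rate is $n^{-\alpha(2r+1)/(1+\alpha(2r+1))}$, and filters of qualification at least $r+1/2$ attain it [5, 6]. General index functions are treated in [4] under operator monotonicity and Lipschitz restrictions, which Gupta and Sivananthan [7] removed. Kim et al. [8] give instance-wise bounds for general filters in linear regression. In all these works the Hessian does not depend on $\theta$.

**Other losses.** Building on Bach [3], the paper [2] obtains the rate above for GSC losses when $r\le1/2$. Theorem 1 of [1] claims it for $\hat\theta^t_\lambda$ whenever $t\ge r+1/2$, and that analysis was later carried over to density ratio estimation [9]. Recent work covers gradient and proximal methods for broad classes of convex losses [10], as well as penalized estimators [11]. Its smoothness assumptions stop at $\theta^\star\in\mathcal H$. We know of no valid earlier proof of the optimal rate for general GSC losses and large $r$.

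**Regularized Newton methods.** The form of (1) is borrowed from nonlinear inverse problems. It is the analogue of Bakushinskii's iteratively regularized Gauss–Newton method [12], studied with general filters in [13, 14] and with random noise in [15]. Principal component versions of reweighted least squares also appear in [16]. Our contribution is the statistical analysis of (1) for GSC losses with random design, together with the saturation results for IT.

## 3 Main Result

The bias of a filter is measured through its nonincreasing envelope:

$$\chi_\lambda(u)=\sup\{(\sigma+\lambda)|\mathrm{res}_\lambda(\sigma)|:\ \sigma\ge0,\ \sigma+\lambda\ge u\},\qquad \mathcal B_\lambda=\big\|\chi_\lambda(H_\lambda/2)\,H_\lambda^{-1/2}\theta^\star\big\| .$$

Apart from the envelope and the factor $1/2$, this is $\|\mathrm{res}_\lambda(H)\theta^\star\|_\lambda$, the bias of the filter on a noiseless quadratic problem. Note that $\mathcal B_\lambda\le\Gamma b_\lambda$. For $\delta\in(0,1/2)$, the sampling errors are

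$$V_\lambda=\sqrt{\frac{2\,\mathrm{df}_\lambda\log(2/\delta)}n}+\frac{2B_1\log(2/\delta)}{n\sqrt\lambda},\qquad \varepsilon_\lambda=\sqrt{\frac{3B_2}{n\lambda}\log\frac{16B_2}{\lambda\delta}} .$$

**Theorem 1 (Bias-variance bound for any filter).** Let $0<\lambda\le B_2$ and let $g_\lambda$ be a filter with constant $\Gamma$. Suppose that

$$\varepsilon_\lambda\le\tfrac14\qquad\text{and}\qquad q_\lambda:=44\,\Gamma^2\kappa_\lambda(b_\lambda+V_\lambda)\le\tfrac12 .$$

Then, with probability at least $1-2\delta$, for all $k\ge0$,

$$\mathcal E(\theta_k)^{1/2}\le\|\theta_k-\theta^\star\|_\lambda\le4\mathcal B_\lambda+6\Gamma V_\lambda+\big(8\Gamma\varepsilon_\lambda+2q_\lambda^k\big)b_\lambda.\tag{2}$$

The last term is a remainder. Indeed, $b_\lambda^2\le\lambda\|\theta^\star\|^2$, so $(\varepsilon_\lambda b_\lambda)^2$ is at most of order $1/n$ up to a logarithm, while $q_\lambda^k$ decays geometrically.

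**Corollary 1 (Rates).** Under Assumptions 3 and 4, each of the following holds with probability at least $1-2\delta$ when $n\ge n_0$.

1. Let $\varphi(\sigma)=\sigma^r$ with $r>0$, let the filter have qualification $\tau$, and put $s=\min\{r+\frac12,\tau\}$. For $\lambda=n^{-\alpha/(1+2s\alpha)}$ and $k\ge2s-2$,
$$\mathcal E(\theta_k)\le C\,n^{-\frac{2s\alpha}{1+2s\alpha}}\log\tfrac2\delta .$$
2. Let $\varphi$ be any index function, and define $\lambda_n$ by $n\lambda_n^{1+1/\alpha}\varphi(\lambda_n)^2=1$. For the cut-off filter, $\lambda\in[\lambda_n/6,\lambda_n/3]$ and $k\ge\log_2n$,
$$\mathcal E(\theta_k)\le C\,\frac{\lambda_n^{-1/\alpha}}n\log\tfrac2\delta .$$
3. Let $\theta^\star$ be a finite combination of eigenvectors of $H$ with positive eigenvalues. For the cut-off filter, a small enough fixed $\lambda$ and $k\ge\log_2n$,
$$\mathcal E(\theta_k)\le \frac Cn\log\tfrac2\delta .$$

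In parts 1 and 2, $C$ depends only on $R,B_1,B_2,\mathsf S,\alpha,\varphi,\|v\|$ and the filter. In part 3, it depends on the problem and on $\lambda$. The threshold $n_0$ depends in addition on $\delta$.

**Optimal rates.** With the IT filter, part 1 gives the rates stated in [1] for every $r$, after a number of Newton steps that does not depend on $n$. Parts 2 and 3 go past the whole Hölder scale. For instance, $\varphi(\sigma)=e^{-1/\sigma}$ gives the rate $(\log n)^{1/\alpha}/n$. The rate of part 2 is optimal for the logistic loss itself.

**Proposition 1 (Lower bound).** Let $\alpha>1$ and let $\varphi$ be an index function. There are $c,\mathsf S>0$, depending only on $\alpha$, such that the following holds for large $n$. For every estimator $\hat\theta$, there is a well-specified logistic task satisfying Assumptions 1–4 with $R=1$ and $\|v\|\le1$, on which $\mathcal E(\hat\theta)\ge c\lambda_n^{-1/\alpha}/n$ with probability at least $1/8$.

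**Influence of $t$ on iterated Tikhonov.** The next two theorems determine the range of $r$ for which the rate of [1, Theorem 1] is correct. They also show that a change of estimator was necessary.

**Theorem 2 (IT reaches qualification two).** Suppose Assumptions 3 and 4 hold with $\varphi(\sigma)=\sigma^r$, $r>0$. Fix $t\ge1$, and put $s=\min\{r+\frac12,t,2\}$ and $\lambda=n^{-\alpha/(1+2s\alpha)}$. There is a constant $C$ such that, for large $n$, with probability at least $1-2\delta$,

$$\mathcal E(\hat\theta^t_\lambda)\le C\,n^{-\frac{2s\alpha}{1+2s\alpha}}\log\tfrac2\delta .$$

**Theorem 3 (IT saturates at qualification two).** For every $\alpha>1$, there is a well-specified logistic task with bounded features such that $\mathrm{df}_\lambda\asymp\lambda^{-1/\alpha}$ for $\lambda\le1$, and $\theta^\star\in\operatorname{range}(H^r)$ for every $r>0$. On this task, for some $c>0$ and with probability tending to one,

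$$\inf_{\lambda>0}\ \inf_{t\ge1}\ \mathcal E(\hat\theta_\lambda^t)\ \ge\ \frac c{\log n}\,n^{-\frac{4\alpha}{1+4\alpha}} .$$

Also with probability tending to one, every iterate of gradient descent on $\hat L$, started at $0$ with any constant step size at most $1/2$, has excess risk at least $c\,n^{-2\alpha/(1+2\alpha)}/\log n$.

For $r>3/2$, the exponent $\frac{\alpha(2r+1)}{1+\alpha(2r+1)}$ exceeds $\frac{4\alpha}{1+4\alpha}$. Theorem 3 thus contradicts [1, Theorem 1] for every such $r$. It concerns one distribution, so IT may still do better on particular tasks, such as the spline experiments of [1].

*Example.* Take $\alpha=2$ and $r=10$. Tikhonov regularization guarantees $n^{-4/5}$. IT guarantees $n^{-8/9}$, and in general no better exponent. The filtered Newton estimator reaches $n^{-42/43}$. On the task of Theorem 3, it reaches $1/n$.

### 3.1 Sketch of the proof

**Properties of GSC losses.** Let $[M]_\lambda=\|H_\lambda^{-1/2}MH_\lambda^{-1/2}\|$. Near $\theta^\star$, self-concordance and concentration give

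$$[\hat H(\theta)-H]_\lambda\le\varepsilon_\lambda+2\kappa_\lambda\|\theta-\theta^\star\|_\lambda .$$

**Bounding the bias and the variance.** The filter is applied to $\hat H(\theta_k)$, whereas the regularity of $\theta^\star$ is expressed through $H$, and these operators need not commute. The following lemma connects them. It requires no smoothness of the filter or of $\theta^\star$.

**Lemma 1 (Filters under relative perturbations).** Let $A\succeq0$ be a bounded operator with $[A-H]_\lambda\le\epsilon\le1/2$. Then, for every $u\in\mathcal H$,

$$\|\mathrm{res}_\lambda(A)\theta^\star\|_\lambda\le2\mathcal B_\lambda+4\Gamma\epsilon\,b_\lambda,\qquad\|g_\lambda(A)u\|_\lambda\le2\Gamma\|H_\lambda^{-1/2}u\| .$$

An inexact Hessian therefore costs its relative error times $b_\lambda$. The part of this cost that is due to nonlinearity is proportional to the current error. It follows that (1) contracts until it reaches the statistical accuracy.

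**Why IT saturates.** The first proximal step misses $\theta^\star$ by an amount of order $\lambda$, so the gradient has a Taylor remainder of order $\lambda^2$. The source condition does not control the direction of this remainder. Each later step is centered at the previous iterate, and it barely changes the components on eigenvalues below $\lambda/t$.

### 3.2 Optimization

For a kernel model with scalar outputs and $\ell''>0$, step (1) is a weighted least squares spectral estimator. Let $K$ be the kernel matrix, $W=\operatorname{diag}(\ell''(y_i,\theta_k(x_i)))$ and $\tilde y_i=\theta_k(x_i)-\ell'(y_i,\theta_k(x_i))/W_{ii}$. The coefficients of $\theta_{k+1}$ on the features of the sample are

$$\tfrac1nW^{1/2}g_\lambda\big(W^{1/2}KW^{1/2}/n\big)W^{1/2}\tilde y .$$

Since the iteration contracts, one tolerance suffices for all steps.

**Proposition 2 (Inexact solvers).** If $\theta_0$ and each step (1) are computed with an error of at most $\eta$ in $\|\cdot\|_\lambda$, then Theorem 1 holds with $V_\lambda$ replaced by $V_\lambda+\eta$.

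**Setting $\lambda$ in practice.** Suppose that $2n$ samples are available. On the first half, compute the Tikhonov estimator $\bar\theta$ with parameter $n^{-1/4}$. On the same half, compute the cut-off estimators with $k=\lceil\log_2n\rceil$ and $\lambda=2^{-i}$, $0\le i\le\log_2n$. Keep $\bar\theta$ and those estimators within distance $1$ of it. Return the one, $\hat\theta$, with the smallest empirical risk on the second half.

**Proposition 3 (Adaptivity).** Suppose that Assumptions 3 and 4 hold and that $\mathbb E[\nabla\ell_z(\theta^\star)\otimes\nabla\ell_z(\theta^\star)]\preceq C_0H$. There is a constant $C$ such that, for large $n$, with probability at least $1-5\delta$,

$$\mathcal E(\hat\theta)\le C\,\frac{\lambda_n^{-1/\alpha}+\log\log n}n\log\tfrac2\delta .$$

The procedure uses neither $\varphi$ nor $\alpha$. The extra hypothesis always holds for the logistic loss with bounded features, because $|\ell'|\le1$ and $\ell''(y,\theta^\star(x))$ is bounded below.

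## 4 A Synthetic Binary Task

This section constructs the task of Theorem 3.

**Settings.** Let $y\in\{0,1\}$, $\ell(y,u)=\log(1+e^u)-yu$ and $\psi(u)=1/(1+e^{-u})$. The input space is $\{1,2,\dots\}\times\{+,-,0\}$. Each of the three points with index $j$ has probability

$$p_j=\frac{c_p}{j\log^2(j+1)},$$

where $c_p$ is a normalizing constant. Put $w_j=(j^{-\alpha}/p_j)^{1/2}$. This sequence is bounded because $\alpha>1$.

Given an orthonormal basis $\mathbf e_0,(\mathbf e_j)_{j\ge1},(\mathbf e'_j)_{j\ge1}$ of $\mathcal H$, let $\theta(x)=\langle\theta,\Phi(x)\rangle$, where

$$\Phi(j,+)=2\mathbf e_0+w_j\mathbf e_j,\qquad\Phi(j,-)=\mathbf e_0-w_j\mathbf e_j,\qquad\Phi(j,0)=w_j\mathbf e_j' .$$

Assumption 1 holds with $\phi(z)=\{\Phi(x)\}$ and $R=\sup_x\|\Phi(x)\|\ge2$. Finally, let $a^\star>1$ solve $\cosh a^\star=(1+\sqrt5)/2$, and set

$$\theta^\star=a^\star\mathbf e_0,\qquad\mathbb P(y=1\mid x)=\psi(\theta^\star(x)).$$

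**Results.** The function $F(a)=\psi(2a)-\psi(a)$ satisfies

$$F'(a)=\frac{1+\cosh a-\cosh^2a}{2\cosh^2a\,(1+\cosh a)} .$$

It is nonpositive on $(-\infty,0]$, increasing on $[0,a^\star]$ and decreasing afterwards, and $F''(a^\star)<0$. Hence, for some $c>0$,

$$F(a^\star)-F(a)\ge c\min\{(a-a^\star)^2,1\}\qquad\text{for all }a\in\mathbb R.\tag{3}$$

The only off-diagonal entries of $H$ that could be nonzero are $\langle\mathbf e_0,H\mathbf e_j\rangle=p_jw_jF'(a^\star)$, and these vanish. So $H$ is diagonal, and $\theta^\star$ is an eigenvector with a positive eigenvalue. Every source condition therefore holds.

The eigenvalues of $H$ on $\mathbf e_j$ and $\mathbf e_j'$ are fixed multiples of $j^{-\alpha}$. Since the model is well specified, $\mathrm{df}_\lambda=\operatorname{Tr}HH_\lambda^{-1}\asymp\lambda^{-1/\alpha}$ for $\lambda\le1$.

The coordinates are thus uncoupled at first order. At second order, by (3), an error on $\mathbf e_0$ of either sign pushes all the coordinates on $\mathbf e_j$ upwards. Appendix C.2 derives the lower bound from this.

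**The faulty step in [1].** Let $L_\lambda=L+\frac\lambda2\|\cdot\|^2$. Lemma 1 of [1] implies the following: if $A$ commutes with $H$ and $A(\nabla L_\lambda(\theta)-\nabla L_\lambda(\theta^\star))=0$, then $A(\theta-\theta^\star)=0$.

Take for $A$ the projector onto $\mathbf e_1$, and for $\theta$ the minimizer of $L_\lambda$ on the line $\mathbb R\mathbf e_1$. Both projected gradients vanish. However, $A(\theta-\theta^\star)=\theta\ne0$, because $\langle\nabla L_\lambda(0),\mathbf e_1\rangle=-p_1w_1F(a^\star)\ne0$.

The proof in [1] passes from $M\succeq cH_\lambda$ to $\langle A^2Mh,h\rangle\ge c\langle A^2H_\lambda h,h\rangle$. This inference can fail when $A$ does not commute with $M$.

## 5 Conclusion

Spectral filtering extends to GSC losses with no loss of qualification, provided the filter is applied to each linearized problem. The resulting estimator attains the minimax rate for every index function. The proximal point method does improve on Tikhonov regularization, but in general only up to $r=3/2$. We have kept the assumption $\theta^\star\in\mathcal H$, and we have not analyzed Nyström approximations of (1). We also leave open whether the logarithm in Theorem 3 can be removed.

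## References

[1] G. Beugnot, J. Mairal, A. Rudi. Beyond Tikhonov: faster learning with self-concordant losses via iterative regularization. *NeurIPS*, 2021. arXiv:2106.08855.

[2] U. Marteau-Ferey, D. Ostrovskii, F. Bach, A. Rudi. Beyond least-squares: fast rates for regularized empirical risk minimization through self-concordance. *COLT*, 2019.

[3] F. Bach. Self-concordant analysis for logistic regression. *Electron. J. Stat.*, 2010.

[4] F. Bauer, S. Pereverzev, L. Rosasco. On regularization algorithms in learning theory. *J. Complexity*, 2007.

[5] G. Blanchard, N. Mücke. Optimal rates for regularization of statistical inverse learning problems. *Found. Comput. Math.*, 2018.

[6] A. Caponnetto, E. De Vito. Optimal rates for the regularized least-squares algorithm. *Found. Comput. Math.*, 2007.

[7] N. Gupta, S. Sivananthan. Revisiting general source condition in learning over a Hilbert space. arXiv:2503.20495, 2025.

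[8] J. Kim, H. Fu, P. Bartlett, J. D. Lee, J. Wu. Principal component regression dominates all monotone spectral filters for linear regression. arXiv:2609.39440, 2026.

[9] L. Gruber, M. Holzleitner, J. Lehner, S. Hochreiter, W. Zellinger. Overcoming saturation in density ratio estimation by iterated regularization. *ICML*, 2024.

[10] M. Schölpple, F. Liu, I. Steinwart. Self-regularized learning methods. arXiv:2603.17160, 2026.

[11] I. Kalogridis. Generalized nonparametric regression in reproducing kernel Hilbert spaces: consistency and rates of convergence. arXiv:2606.22993, 2026.

[12] A. B. Bakushinskii. The problem of the convergence of the iteratively regularized Gauss–Newton method. *Comput. Math. Math. Phys.*, 1992.

[13] B. Kaltenbacher. A posteriori parameter choice strategies for some Newton type methods for the regularization of nonlinear ill-posed problems. *Numer. Math.*, 1998.

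[14] Q. Jin, U. Tautenhahn. On the discrepancy principle for some Newton type methods for solving nonlinear inverse problems. *Numer. Math.*, 2009.

[15] F. Bauer, T. Hohage, A. Munk. Iteratively regularized Gauss–Newton method for nonlinear inverse problems with random noise. *SIAM J. Numer. Anal.*, 2009.

[16] B. D. Marx, E. P. Smith. Principal component estimation for generalized linear regression. *Biometrika*, 1990.

[17] C. Davis, W. M. Kahan. The rotation of eigenvectors by a perturbation III. *SIAM J. Numer. Anal.*, 1970.

[18] R.-C. Li. Relative perturbation theory II: eigenspace and singular subspace variations. *SIAM J. Matrix Anal. Appl.*, 1998.

[19] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[20] S. Smale, D.-X. Zhou. Learning theory estimates via integral operators and their approximations. *Constr. Approx.*, 2007.

[21] J. A. Tropp. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.*, 2015.

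[22] S. Minsker. On some extensions of Bernstein's inequality for self-adjoint operators. *Statist. Probab. Lett.*, 2017.

# Appendix

## A Settings, notations and basic results

We drop the index $\lambda$ from $b,\kappa,V,\varepsilon,q,\chi,\mathcal B$. The constants $c,C>0$ may change from line to line. Set

$$\xi=\nabla\hat L(\theta^\star),\qquad\|u\|_{\lambda,*}=\|H_\lambda^{-1/2}u\|,\qquad|h|_\phi=\sup_z\sup_{u\in\phi(z)}|\langle u,h\rangle| .$$

The seminorm $|\cdot|_\phi$ satisfies $|h|_\phi\le R\|h\|$ and $|h|_\phi\le\kappa\|h\|_\lambda$. For $h\in\mathcal H$, we have

$$\nabla\hat L(\theta^\star+h)=\xi+M(h)h,\qquad\text{where}\quad M(h)=\int_0^1\hat H(\theta^\star+uh)\,du.\tag{4}$$

Grönwall's lemma, applied to $u\mapsto\nabla^2\ell_z(\theta+uh)[k,k]$, gives the standard comparison [2, 3]

$$e^{-|h|_\phi}\nabla^2\ell_z(\theta)\preceq\nabla^2\ell_z(\theta+h)\preceq e^{|h|_\phi}\nabla^2\ell_z(\theta).\tag{5}$$

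The proofs of Theorems 1 and 2 are deterministic on the event

$$\Omega=\big\{\|\xi\|_{\lambda,*}\le V,\ \ [\hat H(\theta^\star)-H]_\lambda\le\varepsilon\big\}.$$

By Lemma 3 in Appendix E, $\mathbb P(\Omega)\ge1-2\delta$. The next lemma is a version of the localization argument of [2, 3].

**Lemma 2 (Localization).** On $\Omega$, if $\varepsilon\le1/4$, the following hold for every $h\in\mathcal H$.

(a) If $|h|_\phi\le1/2$, then

$$[\hat H(\theta^\star+h)-\hat H(\theta^\star)]_\lambda\le2|h|_\phi,\qquad[M(h)-\hat H(\theta^\star)]_\lambda\le|h|_\phi,\qquad\mathcal E(\theta^\star+h)\le\|h\|_\lambda^2 .$$

(b) If $\|(M(h)+\lambda I)h\|_{\lambda,*}\le G$ and $\kappa G\le1/4$, then $\|h\|_\lambda\le2G$.

*Proof.* (a) Let $x=|h|_\phi$. We have $\hat H(\theta^\star)\preceq\frac54H_\lambda$, and $e^x-1\le1.3x$ on $[0,\frac12]$. By (5),

$$\pm\big(\hat H(\theta^\star+h)-\hat H(\theta^\star)\big)\preceq(e^x-1)\hat H(\theta^\star)\preceq2xH_\lambda .$$

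Integrating along the segment gives the second bound. Since $\nabla L(\theta^\star)=0$, Taylor's formula and (5) give $\mathcal E(\theta^\star+h)\le\frac12e^{1/2}\langle Hh,h\rangle\le\|h\|_\lambda^2$.

(b) Let $y=\kappa\|h\|_\lambda\ge|h|_\phi$. We have $\int_0^1e^{-uy}du\ge1/(1+y)$ and $\hat H(\theta^\star)+\lambda I\succeq\frac34H_\lambda$. By (5),

$$M(h)+\lambda I\succeq\frac3{4(1+y)}H_\lambda .$$

Testing against $h$ and applying the Cauchy–Schwarz inequality, we get $\frac34\|h\|_\lambda\le(1+y)G\le G+\frac14\|h\|_\lambda$. ∎

## B Proof of Theorem 1

### B.1 Error decomposition

Let $h_k=\theta_k-\theta^\star$ and $A_k=\hat H(\theta_k)$. Substituting (4) into (1) gives the identity

$$h_{k+1}=-\mathrm{res}_\lambda(A_k)\theta^\star+g_\lambda(A_k)\big[(A_k-M(h_k))h_k-\xi\big].\tag{6}$$

### B.2 Bounding the bias and the variance

*Proof of Lemma 1.* Let $T=A_\lambda^{-1/2}H_\lambda^{1/2}$. Since $A_\lambda\succeq\frac12H_\lambda$, we have $\|T\|^2\le2$. The second claim follows from

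$$H_\lambda^{1/2}g_\lambda(A)H_\lambda^{1/2}=T^*A_\lambda g_\lambda(A)T .$$

**Reduction to projectors.** Put $w=H_\lambda^{-1/2}\theta^\star$, so that $\lambda\|w\|=b$. The definition of $\chi$ gives

$$\|\mathrm{res}_\lambda(A)\theta^\star\|_\lambda=\|T^*A_\lambda\mathrm{res}_\lambda(A)Tw\|\le\|T\|\,\|\chi(A_\lambda)Tw\|.\tag{7}$$

For $0<y<\Gamma^2\lambda^2$, let $I_y=\{u>0:\chi(u)^2>y\}$. This is an initial interval of $(0,\infty)$, because $\chi$ is nonincreasing. Define the projectors $P_y=\mathbf 1_{I_y}(A_\lambda)$ and $Q_y=\mathbf 1_{I_y}(H_\lambda/2)$. By the spectral theorem and Fubini's theorem,

$$\|\chi(A_\lambda)Tw\|^2=\int_0^{\Gamma^2\lambda^2}\|P_yTw\|^2dy,\qquad\mathcal B^2=\int_0^{\Gamma^2\lambda^2}\|Q_yw\|^2dy.\tag{8}$$

**Separated spectra.** We bound $X=P_yT(I-Q_y)$ through a Sylvester equation, as in the relative form [18] of the Davis–Kahan theorem [17]. If $I_y$ is empty or unbounded, then $X=0$.

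Otherwise, let $\mu=\sup I_y$. Then $\|A_\lambda P_y\|\le\mu$ and $\|(I-Q_y)H_\lambda^{-1}\|\le1/(2\mu)$, so that $\|A_\lambda XH_\lambda^{-1}\|\le\|X\|/2$. Moreover,

$$X-A_\lambda XH_\lambda^{-1}=P_y\,T\,H_\lambda^{-1/2}(H-A)H_\lambda^{-1/2}\,(I-Q_y),$$

and the right-hand side has norm at most $\epsilon\|T\|$. Hence $\|X\|\le2\epsilon\|T\|$.

**Conclusion.** Splitting $w=Q_yw+(I-Q_y)w$, we obtain $\|P_yTw\|\le\|T\|(\|Q_yw\|+2\epsilon\|w\|)$. Minkowski's inequality and (8) give

$$\|\chi(A_\lambda)Tw\|\le\|T\|(\mathcal B+2\Gamma\epsilon b).$$

Inserting this into (7) proves the first claim. ∎

### B.3 Contraction of the error

*Proof of Theorem 1.* Work on $\Omega$. Put $\Delta_k=\|h_k\|_\lambda$ and $a=2\mathcal B+4\Gamma\varepsilon b+2\Gamma V$. Since $\mathcal B\le\Gamma b$ and $\varepsilon\le1/4$, we have $a\le3\Gamma(b+V)$.

By (4), the optimality condition for $\theta_0$ reads $(M(h_0)+\lambda I)h_0=-\lambda\theta^\star-\xi$. As $\kappa(b+V)\le1/88$, Lemma 2(b) gives $\Delta_0\le2(b+V)$.

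Suppose now that $\Delta_k\le6\Gamma(b+V)$. Then $\kappa\Delta_k\le6/88<1/8$, and Lemma 2(a) yields

$$[A_k-H]_\lambda\le\varepsilon+2\kappa\Delta_k\le\tfrac12,\qquad[A_k-M(h_k)]_\lambda\le3\kappa\Delta_k .$$

Applying Lemma 1 to (6),

$$\begin{aligned}\Delta_{k+1}&\le2\mathcal B+4\Gamma(\varepsilon+2\kappa\Delta_k)b+2\Gamma(3\kappa\Delta_k^2+V)\\&=a+\Gamma\kappa(8b+6\Delta_k)\Delta_k\ \le\ a+q\Delta_k .\end{aligned}\tag{9}$$

In particular, $\Delta_{k+1}\le6\Gamma(b+V)$. By induction, this bound and (9) hold for all $k$. It follows that $\Delta_k\le2a+2q^k(b+V)$, which implies the second inequality in (2). The first is Lemma 2(a). ∎

### B.4 Optimal rates

Under Assumption 3, uniformly over bounded $v$,

$$\frac b{\sqrt\lambda}\le\|v\|\sup_{\sigma\le B_2}\varphi(\sigma)\sqrt{\frac\lambda{\sigma+\lambda}}\longrightarrow0\qquad(\lambda\to0).$$

Suppose that $\lambda\to0$ and $n\lambda^{1+1/\alpha}\to\infty$. Assumption 4 and the bound $b^2\le\lambda\|\theta^\star\|^2$ then give

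$$\varepsilon\to0,\qquad\frac{b+V}{\sqrt\lambda}\to0,\qquad V^2+\varepsilon^2b^2\le C\,\frac{\lambda^{-1/\alpha}}n\log\tfrac2\delta\quad\text{for large }n.\tag{10}$$

Since $\kappa\le R/\sqrt\lambda$, the hypotheses of Theorem 1 hold for large $n$.

When $\varphi(\sigma)=\sigma^r$, spectral calculus also gives, for $p\ge0$ and $\lambda\le1$,

$$\lambda^p\|H_\lambda^{-p}\theta^\star\|\le C\lambda^{\min\{r,p\}}.\tag{11}$$

In particular, $b\le C\lambda^{\min\{r+1/2,1\}}$.

*Proof of Corollary 1.*

**Part 1.** Since $s>1/2$, (10) applies, and $\lambda^{-1/\alpha}/n=\lambda^{2s}$. The qualification gives $\chi(u)\le\omega\lambda^\tau u^{1-\tau}$. By (11),

$$\mathcal B\le2^{\tau-1}\omega\lambda^\tau\|H_\lambda^{1/2-\tau}\theta^\star\|\le C\lambda^s .$$

If $s\le1$, then $q^kb\le b\le C\lambda^s$. If $s>1$, then $b+V\le C\lambda$ for large $n$, so $q\le C\sqrt\lambda$ and $q^kb\le q^{2s-2}b\le C\lambda^s$. The claim follows from (2).

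**Part 2.** We have $\lambda_n\to0$ and $n\lambda_n^{1+1/\alpha}=\varphi(\lambda_n)^{-2}\to\infty$, so (10) applies. For the cut-off filter, $\chi(u)=2\lambda\mathbf 1_{u\le2\lambda}$. Hence

$$\mathcal B\le2\sqrt\lambda\,\|\mathbf 1_{[0,3\lambda]}(H)\theta^\star\|.\tag{12}$$

Therefore $\mathcal B^2\le4\lambda_n\varphi(\lambda_n)^2\|v\|^2=4\|v\|^2\lambda_n^{-1/\alpha}/n$. Finally, $q^k\le1/n$.

**Part 3.** Fix $\lambda\le B_2$ so small that the right-hand side of (12) vanishes and $44\Gamma^2Rb/\sqrt\lambda\le1/4$. Theorem 1 then applies for large $n$, and all the remaining terms in (2) are $O(\sqrt{\log(2/\delta)/n})$. ∎

### B.5 Minimax lower bound

*Proof of Proposition 1.* Let $\mathbb P(x=j)=p_j\propto j^{-\alpha}$ for $j\ge1$, and let $\Phi(j)=\mathbf e_j$, where $(\mathbf e_j)$ is an orthonormal basis. Let $J=\max\{j:p_j\ge6\lambda_n\}$, so that $c\lambda_n^{-1/\alpha}\le J\le\lambda_n^{-1/\alpha}$ for large $n$. For $\epsilon\in\{\pm1\}^J$, consider the logistic model with

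$$\theta^\star=\sum_{j\le J}\epsilon_j(np_j)^{-1/2}\mathbf e_j .$$

Since $n\lambda_n\to\infty$, all its coordinates lie in $[-1,1]$ for large $n$. The Hessian is then diagonal, with $H_{jj}\in[p_j/6,p_j/4]$, which gives Assumption 4. Assumption 3 holds with

$$\|v\|^2=\sum_{j\le J}\frac1{np_j\varphi(H_{jj})^2}\le\frac J{n\lambda_n\varphi(\lambda_n)^2}=J\lambda_n^{1/\alpha}\le1 .$$

Bernoulli laws with logits $u,u'$ have Kullback–Leibler divergence at most $(u-u')^2/8$. Two sign vectors that differ in one place thus give sample distributions with divergence at most $1/2$, and hence with total variation distance at most $1/2$.

Let $D$ count the indices $j\le J$ with $\epsilon_j\langle\hat\theta,\mathbf e_j\rangle\le0$. Assouad's lemma [19, Theorem 2.12] gives an $\epsilon$ for which $\mathbb ED\ge\frac J2(1-\frac12)$. As $D\le J$, we get $\mathbb P(D\ge J/8)\ge1/8$. Each index counted by $D$ contributes at least $cp_j(np_j)^{-1}=c/n$ to the excess risk. ∎

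## C The qualification of iterated Tikhonov

### C.1 Proof of Theorem 2

Work on $\Omega$, and put $S=\lambda H_\lambda^{-1}$ and $U=b+tV$. By (10), for large $n$,

$$\varepsilon+6\kappa U\le\frac1{12t}.\tag{13}$$

Let $h_k=\hat\theta_\lambda^k-\theta^\star$ and $d_k=h_k+S^k\theta^\star$, so that $d_0=0$. The optimality condition at step $k$ is

$$(M(h_k)+\lambda I)h_k=\lambda h_{k-1}-\xi .$$

Equivalently, $d_k=Sd_{k-1}-H_\lambda^{-1}\big(\xi+(M(h_k)-H)h_k\big)$. Whenever $|h_k|_\phi\le1/2$, Lemma 2(a) therefore gives

$$\|d_k\|_\lambda\le\|d_{k-1}\|_\lambda+V+(\varepsilon+|h_k|_\phi)\|h_k\|_\lambda.\tag{14}$$

**A first bound.** We claim that $\|h_k\|_\lambda\le6U$ and $\|d_k\|_\lambda\le k(V+\frac U{2t})\le2U$ for $1\le k\le t$. If the bound on $d_{k-1}$ holds, then

$$\|\lambda h_{k-1}-\xi\|_{\lambda,*}\le\|S^k\theta^\star\|_\lambda+\|d_{k-1}\|_\lambda+V\le b+2U+V\le3U .$$

Lemma 2(b) gives $\|h_k\|_\lambda\le6U$. Then (13) and (14) give the bound on $d_k$, which proves the claim.

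**Refinement.** Let $D=\max_{k\le t}\|d_k\|_\lambda$. For $k\ge1$, we have $|h_k|_\phi\le R\|S\theta^\star\|+\kappa D$. Summing (14),

$$D\le tV+6tU\big(\varepsilon+R\|S\theta^\star\|+\kappa D\big).$$

Since $6t\kappa U\le1/12$, the last term can be absorbed on the left. Thus

$$\|h_t\|_\lambda\le\|S^t\theta^\star\|_\lambda+2tV+12t(b+tV)\big(\varepsilon+R\|S\theta^\star\|\big).$$

By (11), $\|S^t\theta^\star\|_\lambda\le C\lambda^{\min\{r+1/2,t\}}$ and

$$b\,\|S\theta^\star\|\le C\lambda^{\min\{r+1/2,1\}+\min\{r,1\}}\le C\lambda^{\min\{r+1/2,2\}} .$$

By (10), the other terms are at most $C\lambda^s\sqrt{\log(2/\delta)}$. Lemma 2(a) concludes the proof. ∎

### C.2 Proof of Theorem 3

We use the task of Section 4 and treat both algorithms at once. Write

$$\theta^0=0,\qquad\theta^k=\theta^{k-1}-\lambda^{-1}\nabla\hat L(\theta^{k'}).$$

For IT, $k'=k$, and we set $\tau=2$. For gradient descent, $k'=k-1$ and $\lambda\ge2$, and we set $\tau=1$. We must show that

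$$\mathcal E(\theta^t)\ge\frac c{\log n}\,n^{-\frac{2\tau\alpha}{1+2\tau\alpha}}\qquad\text{for all }\lambda,t.\tag{15}$$

No constant or threshold on $n$ below depends on $\lambda$ or $t$.

**Coordinates.** For $\theta\in\mathcal H$, put $a=\langle\theta,\mathbf e_0\rangle$, $\beta_j=w_j\langle\theta,\mathbf e_j\rangle$ and $\zeta_j=w_j\langle\theta,\mathbf e_j'\rangle$. The prediction errors at the three points with index $j$ are

$$2(a-a^\star)+\beta_j,\qquad(a-a^\star)-\beta_j,\qquad\zeta_j .$$

The largest of their absolute values is at least $\max\{|a-a^\star|,|\beta_j|,|\zeta_j|\}$. Since $\theta^\star(x)$ is bounded, the conditional excess risk at $x$ is at least $c\min\{(\theta(x)-\theta^\star(x))^2,1\}$. Hence

$$\mathcal E(\theta)\ge c\sum_jp_j\min\big\{\max\{(a-a^\star)^2,\beta_j^2,\zeta_j^2\},\,1\big\}.\tag{16}$$

**A good event.** For a constant $K\ge1$ chosen below, let

$$\mu_n=\Big(\frac{K\log^3n}n\Big)^{\frac\alpha{1+2\tau\alpha}},\qquad J_n=\lfloor\mu_n^{-1/\alpha}\rfloor .$$

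For a point $x$ with index $j$, let $N_x$ be the number of samples at $x$, and let $Y_x$ be the number of those with label $1$. Define

$$G_x(u)=\frac{N_x\psi(u)-Y_x}{np_j} .$$

With probability tending to one, the following three properties hold.

- **(P1)** For all $x$ with index $j\le4J_n$, we have $np_j/2\le N_x\le2np_j$ and
$$\sup_u|G_x(u)-\psi(u)+\psi(\theta^\star(x))|\le\nu:=C_1K^{-1/2}\mu_n^\tau,$$
where $C_1$ does not depend on $K$.
- **(P2)** At least $J_n/24$ indices $j\le J_n$ satisfy $G_{(j,0)}(0)^2\ge1/(16np_j)$.
- **(P3)** $\|\xi\|\le\sqrt{\log n/n}$.

For (P1), note that for $j\le4J_n$,

$$\frac{\log n}{np_j}\le\frac{C\mu_n^{-1/\alpha}\log^3n}n=\frac{C\mu_n^{2\tau}}K\longrightarrow0 .$$

The counts $N_x$ and $Y_x$ are binomial, with means $np_j$ and $np_j\psi(\theta^\star(x))$. By Bernstein's inequality, each is within $C\sqrt{np_j\log n}$ of its mean, except with probability $2n^{-2}$. A union bound gives (P1).

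For (P2), condition on the inputs. The variables $Z_j=2np_jG_{(j,0)}(0)$ are independent, and $Z_j$ is a sum of $N_{(j,0)}$ independent uniform signs. Since $\mathbb EZ_j^4\le3(\mathbb EZ_j^2)^2$, the Paley–Zygmund inequality gives $\mathbb P(Z_j^2\ge N_{(j,0)}/2)\ge1/12$. Hoeffding's inequality and the lower bound on $N_{(j,0)}$ in (P1) give (P2).

Property (P3) follows from $\mathbb E\|\xi\|^2\le R^2/n$ and Markov's inequality. The rest of the proof is deterministic.

**Scalar recursions.** Fix $j\le4J_n$ and let $\gamma=j^{-\alpha}/\lambda$. Since $p_jw_j^2=j^{-\alpha}$, the iterates satisfy

$$\beta_j^k=\beta_j^{k-1}-\gamma\big[G_{(j,+)}(2a^{k'}+\beta_j^{k'})-G_{(j,-)}(a^{k'}-\beta_j^{k'})\big],\qquad\zeta_j^k=\zeta_j^{k-1}-\gamma\,G_{(j,0)}(\zeta_j^{k'}).$$

By (P1), each $G_x$ has slope in $[0,1/2]$. By the mean value theorem, both recursions take the form

$$z^k=z^{k-1}+\gamma(f_k-m_kz^{k'}),\qquad z^0=0,\qquad m_k\in[0,1].$$

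For $\zeta_j$, the forcing term is $f_k=-G_{(j,0)}(0)$. For $\beta_j$, it is

$$f_k=G_{(j,-)}(a^{k'})-G_{(j,+)}(2a^{k'})\ \ge\ F(a^\star)-F(a^{k'})-2\nu.\tag{17}$$

Solving the recursion gives

$$z^t=\gamma\sum_{k=1}^t\pi_kf_k,\qquad(1+2\gamma)^{-(t-k+1)}\le\pi_k\le1.\tag{18}$$

Indeed, for IT, $\pi_k=\prod_{i=k}^t(1+\gamma m_i)^{-1}$. For gradient descent, $\pi_k=\prod_{i=k+1}^t(1-\gamma m_i)$, and $1-\gamma\ge(1+2\gamma)^{-1}$ because $\gamma\le1/2$.

Since $\|\nabla\hat L\|\le R$ everywhere, we also have

$$|a^k|\le kR/\lambda.\tag{19}$$

We now distinguish three cases according to $\mu=\lambda/t$.

**Case $\mu\ge2R$.** By (19), $|a^t|\le1/2$, while $a^\star>1$. So (16) gives $\mathcal E(\theta^t)\ge c$.

**Case $\mu\le\mu_n$.** For $j\le J_n$, we have $t\gamma=j^{-\alpha}/\mu\ge1$. Hence

$$\gamma\sum_k\pi_k\ge\tfrac12\big(1-(1+2\gamma)^{-t}\big)\ge\tfrac13 ,$$

and so $|\zeta_j^t|\ge|G_{(j,0)}(0)|/3$. By (P2) and (16),

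$$\mathcal E(\theta^t)\ge\frac{cJ_n}n\ge c\,n^{-\frac{2\tau\alpha}{1+2\tau\alpha}}(K\log^3n)^{-\frac1{1+2\tau\alpha}} .$$

This implies (15), because $1+2\tau\alpha\ge3$.

**Case $\mu_n<\mu<2R$.** We first show that, with $c$ independent of $K$,

$$\Sigma:=\frac1t\sum_{k=1}^t\min\{(a^{k'}-a^\star)^2,1\}\ge c\mu^\tau.\tag{20}$$

- Suppose $\lambda\ge2R$. Since $t>\lambda/(2R)$, the sum contains all the indices $k\le\lambda/(2R)$, and there are at least $\lambda/(4R)$ of them. By (19), each contributes at least $1/4$. So $\Sigma\ge\mu/(16R)\ge c\mu^\tau$.
- Suppose $\lambda<2R$ and the algorithm is gradient descent. The first term equals $1$, so $\Sigma\ge1/t\ge\mu/(2R)$.
- Suppose $\lambda<2R$ and the algorithm is IT. By (4), $\theta^1=(M+\lambda I)^{-1}(M\theta^\star-\xi)$, where $M=M(\theta^1-\theta^\star)$ satisfies $0\preceq M\preceq R^2I$. Therefore
$$a^1\le\|\theta^1\|\le\frac{R^2}{R^2+\lambda}\,a^\star+\frac{\|\xi\|}\lambda .$$
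By (P3), $\|\xi\|=o(\mu_n^2)$, and $\lambda\ge\mu_n$. For large $n$, it follows that $a^\star-a^1\ge\lambda/(4R^2)$. So $\Sigma\ge c\lambda^2/t\ge c\mu^2$.

This proves (20). Now let $J=\lceil\mu^{-1/\alpha}\rceil$. Then $J\le C\mu^{-1/\alpha}$ and $2J\le4J_n$. For $J\le j\le2J$, we have $c\le t\gamma\le1$, and therefore $\pi_k\ge e^{-2}$.

By (3), all the terms $F(a^\star)-F(a^{k'})$ are nonnegative. Combining (3), (17), (18) and (20), we get

$$\beta_j^t\ge e^{-2}\gamma\sum_{k=1}^t\big(F(a^\star)-F(a^{k'})\big)-2t\gamma\nu\ \ge\ c_2\mu^\tau-2C_1K^{-1/2}\mu_n^\tau,$$

where $c_2>0$ does not depend on $K$. Fix $K$ so that $2C_1K^{-1/2}\le c_2/2$. Then $\beta_j^t\ge c_2\mu_n^\tau/2$, and (16) gives

$$\mathcal E(\theta^t)\ge c\mu_n^{2\tau}\sum_{j=J}^{2J}p_j\ge\frac{c\,\mu_n^{2\tau}}{\log^2n}\ge c\,n^{-\frac{2\tau\alpha}{1+2\tau\alpha}} .$$

The last step uses $6\tau\alpha/(1+2\tau\alpha)\ge2$. This establishes (15) in all three cases. ∎

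## D Statistical guarantees with inexact solvers and validation

*Proof of Proposition 2.* In Appendix B.3, the initial bound becomes $\Delta_0\le2(b+V)+\eta$, and the right-hand side of (9) gains an additive term $\eta$. Both changes are dominated by replacing $V$ with $V+\eta$. The induction is otherwise unchanged. ∎

*Proof of Proposition 3.* This is the usual hold-out argument, preceded by a localization step.

For large $n$, the grid contains some $\lambda\in[\lambda_n/6,\lambda_n/3]$, because $\lambda_n\to0$ and $n\lambda_n\to\infty$. Both this $\lambda$ and $n^{-1/4}$ satisfy the conditions that lead to (10). Work on the two corresponding events $\Omega$, whose intersection has probability at least $1-4\delta$.

By Appendix B.3, $\bar\theta$ and the candidate with parameter $\lambda$ are each within distance $6\Gamma(b+V)/\sqrt\lambda$ of $\theta^\star$, with this quantity evaluated at their respective parameters. By (10), both distances tend to $0$. For large $n$, this candidate is therefore kept, and every kept candidate satisfies $\|\theta-\theta^\star\|\le2$.

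For such a $\theta=\theta^\star+h$, write

$$f(z)=\ell_z(\theta)-\ell_z(\theta^\star)=\langle\nabla\ell_z(\theta^\star),h\rangle+D_z .$$

By (5), $D_z$ lies between $\frac12e^{-2R}$ and $\frac12e^{2R}$ times $\nabla^2\ell_z(\theta^\star)[h,h]$. Hence $|f|\le C$, and the covariance hypothesis gives $\mathbb Ef^2\le C\langle Hh,h\rangle\le C\,\mathcal E(\theta)$.

Condition on the first half of the sample, and let $\hat f$ be the average of $f$ over the second half. There are $O(\log n)$ candidates. By Bernstein's inequality and a union bound, with probability at least $1-\delta$, all kept candidates satisfy

$$|\hat f-\mathcal E(\theta)|\le\tfrac12\mathcal E(\theta)+\frac{C\log(2\log n/\delta)}n .$$

Thus $\mathcal E(\hat\theta)$ is at most three times the smallest excess risk among the kept candidates, plus $C\log(2\log n/\delta)/n$. Part 2 of Corollary 1, whose bound holds on the same event $\Omega$, concludes the proof. ∎

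## E Technical lemmas

We use two known inequalities for the mean $\bar X$ of $n$ independent copies of a centered random variable $X$.

**Vectors** [20, Lemma 2]. If $X$ takes values in a Hilbert space, $\|X\|\le M$ and $\mathbb E\|X\|^2\le\varsigma^2$, then with probability at least $1-\delta$,

$$\|\bar X\|\le\varsigma\sqrt{\frac{2\log(2/\delta)}n}+\frac{2M\log(2/\delta)}n .$$

**Operators** ([21, Theorem 7.7.1] applied to $\pm X$; see [22] for the passage from matrices to Hilbert spaces). Let $X$ be self-adjoint and Hilbert–Schmidt, with $\|X\|\le M$ and $\mathbb EX^2\preceq W$ for a trace-class operator $W$. For $u\ge\sqrt{\|W\|/n}+M/(3n)$,

$$\mathbb P(\|\bar X\|>u)\le8\,\frac{\operatorname{Tr}W}{\|W\|}\exp\Big(-\frac{nu^2/2}{\|W\|+Mu/3}\Big).$$

**Lemma 3 (Concentration).** If $\lambda\le B_2$ and $\varepsilon\le1$, then $\mathbb P(\Omega)\ge1-2\delta$.

*Proof.* The bound on $\xi$ is the vector inequality applied to $X=H_\lambda^{-1/2}\nabla\ell_z(\theta^\star)$, with $M=B_1/\sqrt\lambda$ and $\varsigma^2=\mathrm{df}_\lambda$.

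For the Hessian, let $N=B_2/\lambda\ge1$ and

$$X=H_\lambda^{-1/2}\big(\nabla^2\ell_z(\theta^\star)-H\big)H_\lambda^{-1/2}.$$

Then $\|X\|\le N$ and $\mathbb EX^2\preceq NHH_\lambda^{-1}$. Let $W$ be obtained from $NHH_\lambda^{-1}$ by raising its eigenvalue on one top eigenvector to $N$. Then $\|W\|=N$ and $\operatorname{Tr}W\le N^2+N\le2N^2$.

The choice $u=\varepsilon$ is admissible, because $2\sqrt{N/n}\le\varepsilon\le1$. It gives

$$\mathbb P(\|\bar X\|>\varepsilon)\le16N\exp\Big(-\frac{3n\varepsilon^2}{8N}\Big)\le\delta .$$

A union bound over the two events finishes the proof. ∎
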